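# Partial sufficient dimension reduction with error-prone predictors: when heterogeneity can replace validation data

Claude

*Autonomous unpublished manuscript*

**Summary.** General partial sliced inverse regression allows the predictor covariance matrix to vary over subpopulations. We ask whether this variation determines the partial central subspace when the $p$ predictors carry additive error whose covariance matrix is unknown but common to the subpopulations. We assume the usual linearity and coverage conditions, and call a partial central subspace of dimension $d$ identified if no other subspace of dimension at most $d$ fits the slice means and subpopulation covariance matrices. For $p>d(d+3)/2$ and almost all covariance matrices, identification holds if and only if, in every non-zero quotient of the subspace, the subpopulation central subspaces have total dimension more than twice that of the quotient. For single-index subpopulations this is the Anderson–Rubin condition of factor analysis. When the central subspaces coincide, the exact requirement for any $p>d$ and almost all covariance matrices is at least $2+d/(p-d)$ subpopulations. Under regularity conditions we obtain a root-$n$ consistent estimator and a test for dimension that use no auxiliary data.

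**Keywords:** General partial sliced inverse regression; Identifiability; Measurement error; Partial central subspace; Sufficient dimension reduction

## 1. Introduction

Consider a response $Y$, predictors $X\in\mathbb R^p$ and a qualitative variable $W$ that labels $K$ subpopulations. The *partial central subspace* (PCS) of Chiaromonte *et al.* (2002) is the smallest subspace $\mathcal S$ for which

$$Y\perp\!\!\!\perp X\mid(P_{\mathcal S}X,W),$$

where $P_{\mathcal S}$ denotes orthogonal projection. We assume that it exists and that its dimension satisfies $1\le d<p$. Their estimator, a version of sliced inverse regression (SIR) (Li, 1991), requires the matrices $\Sigma_w=\operatorname{var}(X\mid W=w)$ to be equal. Ni and Cook (2006) found that it mistakes differences among the $\Sigma_w$ for additional dimensions, and they developed *general partial SIR* (GPSIR) to remove the requirement.

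Their finding shows that the differences $\Sigma_w-\Sigma_v$ leave a trace in the slice means. Can the PCS be recovered from the slice means and these differences alone? The question matters because these quantities survive when the same kind of measurement error is added in every subpopulation.

Existing dimension reduction methods for error-prone predictors take the error covariance as known or obtain the required adjustment from auxiliary data (Carroll and Li, 1992; Li and Yin, 2007; Nghiem *et al.*, 2023). In linear regression, auxiliary data can be replaced by non-normality (Reiersøl, 1950) or by heteroscedasticity (Rigobon, 2003; Lewbel, 2012). The work closest to ours is that of Rothenhäusler *et al.* (2019), who cancel an invariant measurement error by subtracting the moment matrices of two environments. They require a linear model with the same coefficients in both. The non-linear two-sample method of Carroll *et al.* (2010) likewise requires the same latent regression in both samples. In partial dimension reduction each subpopulation has its own unknown regression and may use its own part of the PCS, so there is no common regression equation to subtract.

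In this paper we determine when the shared subspace is itself enough. We review GPSIR and formulate the problem in Section 2. The identification results, which apply to normal predictors in particular, are in Section 3. Estimation and inference are treated in Section 4, and Section 5 has a small illustration. Limitations are discussed in Section 6, and proofs are in Appendix A.

## 2. General partial sliced inverse regression and measurement error

We write $q=p-d$, $s=d(d+1)/2$ and $Q=I-P_{\mathcal S}$. A subscript $w$ on a random variable indicates conditioning on $W=w$. Every $\Sigma_w$ is positive definite.

### 2.1. General partial sliced inverse regression

Let the response in subpopulation $w$ be divided into $h_w$ fixed slices, and put $h=\sum_wh_w$, $p_w=\Pr(W=w)>0$ and $f_{wy}=\Pr(Y_w=y)>0$. Define

$$a_{wy}=E(X_w\mid Y_w=y)-E(X_w),\qquad \mathcal A_w=\operatorname{span}(a_{w1},\dots,a_{wh_w}).$$

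Let $\mathcal S_w$ be the central subspace of subpopulation $w$. The *linearity condition*, that $E(X_w\mid P_{\mathcal S_w}X_w)$ is affine, gives $\Sigma_w^{-1}\mathcal A_w\subseteq\mathcal S_w$. The *coverage condition* states that equality holds. Like Ni and Cook (2006) we assume both, so that

$$\mathcal A_w=\Sigma_w\mathcal S_w,\qquad \mathcal S=\sum_{w=1}^K\mathcal S_w. \tag{1}$$

The second identity is due to Chiaromonte *et al.* (2002). GPSIR fits a single subspace to sample versions of all the vectors $\Sigma_w^{-1}a_{wy}$.

Below, 'for almost all $\Sigma$' means that $\mathcal S_1,\dots,\mathcal S_K$ are fixed and $\Sigma=(\Sigma_1,\dots,\Sigma_K)$ lies outside a Lebesgue null set. The subspaces need not be in general position.

### 2.2. Error-prone predictors

Suppose that we observe $(U,Y,W)$, where

$$U=X+e,\qquad E(e\mid X,Y,W)=0,\qquad \operatorname{var}(e\mid W)=\Psi, \tag{2}$$

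and $\Psi\ge0$ is unknown. Then $U$ has the same slice means as $X$, and $\Omega_w=\operatorname{var}(U_w)=\Sigma_w+\Psi$.

Call a symmetric matrix $D$ *admissible* if $\Sigma_w+D>0$ for all $w$. Any competing model that satisfies (1) and (2) with the same $a_{wy}$ and $\Omega_w$ has error covariance $\Psi-D$ for an admissible $D$. Its PCS is

$$\mathcal S(D)=\sum_w(\Sigma_w+D)^{-1}\Sigma_w\mathcal S_w=\sum_w\{I-(\Sigma_w+D)^{-1}D\}\mathcal S_w. \tag{3}$$

In particular, GPSIR applied to $U$ estimates $\mathcal S(\Psi)$. With homogeneous covariances every $\mathcal S(D)$ has dimension $d$. With heterogeneous covariances, the error typically hides all sharing of directions.

*Proposition 1.* Fix $\Psi>0$. For almost all $\Sigma$, $\dim\mathcal S(\Psi)=\min(p,\sum_w\dim\mathcal S_w)$.

This suggests choosing the correction that makes the dimension smallest. Some such principle is unavoidable, because the error-free explanation $D=\Psi$ always fits the moments.

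We say that $\mathcal S$ is *identified* if $\mathcal S(D)=\mathcal S$ for every admissible $D$ with $\dim\mathcal S(D)\le d$. Both $d$ and $\mathcal S$ are then determined by the observable moments. It is *regularly identified* if each of the following implies $D\mathcal S=0$:

* (R1) $D$ is admissible and $\dim\mathcal S(D)\le d$;
* (R2) $D$ is symmetric, and there is a linear map $T:\mathcal S\to\mathcal S^\perp$ with $Q\Sigma_w^{-1}Db=Tb$ for all $w$ and all $b\in\mathcal S_w$.

Condition (R2) is the first-order version of (R1). By equation (3), regular identification implies identification.

In the other direction, $\mathcal S$ is *locally unidentified* if there are arbitrarily small $D$ with $\dim\mathcal S(D)=d$ and $\mathcal S(D)\ne\mathcal S$. In the following normal models this failure affects every method, even when $d$ is known.

*Proposition 2.* Suppose that, given $W=w$,

$$Y=g_w\{\beta_w^T(X-\mu_w)+\zeta,\ \epsilon\},$$

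where $\beta_w$ is a basis of $\mathcal S_w$, the variables $X\sim N(\mu_w,\Sigma_w)$, $e\sim N(0,\Psi)$, $\zeta\sim N(0,\Lambda_w)$ and $\epsilon$ are independent, and $\Psi,\Lambda_w>0$. For every sufficiently small symmetric $D$ there is a model of the same form, satisfying linearity and coverage, that has PCS $\mathcal S(D)$ and the same distribution of $(U,Y,W)$.

## 3. Identification

### 3.1. A general criterion

For a subspace $\mathcal F\subseteq\mathcal S$ define

$$c(\mathcal F)=d-\dim\mathcal F,\qquad N(\mathcal F)=\sum_w\{\dim\mathcal S_w-\dim(\mathcal S_w\cap\mathcal F)\}.$$

If the directions in $\mathcal F$ were known, $c(\mathcal F)$ directions would remain to be found, and the subpopulations would supply $N(\mathcal F)$ directions, counted with repetition. Define the *surplus*

$$r=\min_{\mathcal F\subsetneq\mathcal S}\{N(\mathcal F)-2c(\mathcal F)\}.$$

*Theorem 1.* The following hold for almost all $\Sigma$.

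(a) If $r\le0$, then $\mathcal S$ is locally unidentified.

(b) If $r\ge1$, $p\ge2d$ and $r(2p-3d+1)>d^2+1$, then $\mathcal S$ is regularly identified.

In particular, when $p>d(d+3)/2$, $\mathcal S$ is identified if and only if $r\ge1$.

The factor 2 arises because each unknown direction $b$ brings a second unknown vector $\Psi b$. The strict inequality pays for the error covariances within $\mathcal S$. The exceptional null set depends only on the $\mathcal S_w$.

For example, let $d=2$ and $p\ge6$. One subpopulation that uses all of $\mathcal S$, together with three that use distinct lines, gives $r=1$ and identification. Two that use all of $\mathcal S$, together with one that uses a line, also supply five directions. However, taking $\mathcal F$ to be that line shows that $r\le0$, so identification fails.

### 3.2. Single-index subpopulations

Suppose that $\mathcal S_w=\operatorname{span}(\beta\gamma_w)$, where $\beta$ is a basis of $\mathcal S$ and $0\ne\gamma_w\in\mathbb R^d$. Edmonds (1965) showed that a finite family of vectors contains two disjoint bases if and only if at least $2c$ of them lie outside each subspace of codimension $c$. Hence $r\ge1$ if and only if, whichever $\gamma_w$ is deleted, the remainder contain two disjoint bases of $\mathbb R^d$.

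This is the row deletion condition that Anderson and Rubin (1956) gave as sufficient for identification in factor analysis. Here it is both necessary and sufficient, for almost all $\Sigma$, when $p>d(d+3)/2$. We can also treat smaller $p$.

*Theorem 2.* Suppose that every $\mathcal S_w$ is a line. For any $p>d$ the following hold for almost all $\Sigma$.

(a) If $rq>s$, then $\mathcal S$ is regularly identified.

(b) If every $d$ of the lines are linearly independent, then $r=K-2d$, and $\mathcal S$ is locally unidentified when $rq<s$.

For lines in general position the transition therefore occurs at

$$K=2d+\frac{d(d+1)}{2(p-d)}.$$

Taking $K=2d+1$ shows that the last assertion of theorem 1 is false whenever $d<p<d(d+3)/2$. Its bound on $p$ is thus the best possible, apart perhaps from the case of equality.

### 3.3. A common central subspace

When all the $\mathcal S_w$ coincide, there is a criterion with no exceptional set. It uses the observable subspace

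$$\mathcal H=\{x\in\mathbb R^p:\text{ there is a }z\text{ with }\Omega_wx-z\in\mathcal A_w\text{ for all }w\}.$$

*Theorem 3.* Suppose that $\mathcal S_w=\mathcal S$ for all $w$.

(a) For every $\Sigma$, $\mathcal H$ is the sum of the subspaces $\mathcal S(D)$ with $D$ admissible and $\dim\mathcal S(D)\le d$. The PCS is identified if $\dim\mathcal H=d$ and is locally unidentified otherwise.

(b) For almost all $\Sigma$,

$$\dim\mathcal H=d+\{p-(K-1)q\}_+-(p-Kq)_+,$$

and $\mathcal S$ is regularly identified if $K\ge2+d/q$ and locally unidentified otherwise.

For almost all $\Sigma$, three subpopulations therefore suffice when $p\ge2d$, and two do not. Two still yield a sufficient reduction $\mathcal H\supseteq\mathcal S$ of dimension $\min(2d,p)$, and no smaller subspace contains all the candidates.

## 4. Estimation and inference about $d$

### 4.1. Discrepancy function

Given a random sample of size $n$, denote sample moments and proportions by hats. Let $A_w$ be the $p\times h_w$ matrix with columns $f_{wy}^{1/2}a_{wy}$, and let $\hat A_w$ be its estimate based on $U$. For a trial dimension $m$, define

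$$F_m(\Psi^*,B,C)=\sum_w\hat p_w\big\|\hat\Omega_w^{-1/2}\{\hat A_w-(\hat\Omega_w-\Psi^*)BC_w\}\big\|^2, \tag{4}$$

using the Frobenius norm. Fixing $\Psi^*=0$ gives GPSIR.

We minimize over $C_w\in\mathbb R^{m\times h_w}$, over $B\in\mathbb R^{p\times m}$ with $B^TB=I$, and over symmetric $\Psi^*$ such that

$$-\hat\Omega_w\le\Psi^*\le(1-\tau)\hat\Omega_w\quad\text{for all }w.$$

The constant $\tau\in(0,1)$ is a lower bound on the reliability of the measurements. Allowing indefinite $\Psi^*$ keeps a singular $\Psi$ off the boundary. Let $\hat F_m$ be the minimum. For $m=d$, let $(\hat\Psi,\hat B,\hat C)$ be a minimizer and put $\hat{\mathcal S}=\operatorname{span}(\hat B)$.

### 4.2. Asymptotic distribution

Take $\beta$ to be an orthonormal basis of $\mathcal S$, and write $A_w=\Sigma_w\beta\nu_w$. Let $J_w$ have elements $\{1(Y_w=y)-f_{wy}\}/f_{wy}^{1/2}$, and define

$$Z_w=\Omega_w^{-1/2}\{U_w-E(U_w)\},\qquad \varepsilon_w=J_w-\nu_w^T\beta^T\{U_w-E(U_w)\}.$$

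Let $V$ be block diagonal with blocks $\operatorname{var}(\varepsilon_w\otimes Z_w)$. Let $\mathcal T\subseteq\mathbb R^{ph}$ consist of the vectors with blocks

$$\operatorname{vec}\big[p_w^{1/2}\Omega_w^{-1/2}\{(\dot D\beta+\Sigma_w\dot B)\nu_w+\Sigma_w\beta\dot C_w\}\big], \tag{5}$$

where $\dot D$ is symmetric and $\dot B$ and the $\dot C_w$ are arbitrary. Put $Q_{\mathcal T}=I-P_{\mathcal T}$.

*Theorem 4.* Assume that $E\|U\|^4<\infty$, that $\Sigma_w>\tau\Omega_w$ for all $w$ and that $\mathcal S$ is regularly identified. Then, as $n\to\infty$,

(a) $\liminf\hat F_m>0$ almost surely for each $m<d$;

(b) $n^{1/2}(P_{\hat{\mathcal S}}-P_{\mathcal S})$ and $n^{1/2}(\hat\Psi P_{\hat{\mathcal S}}-\Psi P_{\mathcal S})$ have a joint normal limit with mean 0;

(c) $n\hat F_d$ converges in distribution to $\sum_i\lambda_i\chi_i^2(1)$, where the $\chi_i^2(1)$ are independent and the $\lambda_i$ are the eigenvalues of $Q_{\mathcal T}VQ_{\mathcal T}$. At most $q(h-K-2d)-s$ of the $\lambda_i$ are non-zero.

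Only the part $\Psi\beta$ of the error covariance is estimated. This is exactly what is needed for the adjusted predictors of Carroll and Li (1992), since $\beta^T\Sigma_w\Omega_w^{-1}U=\beta^TU-(\Psi\beta)^T\Omega_w^{-1}U$.

### 4.3. Computations

The weights $\lambda_i$ are estimated consistently by substituting $\hat B$, $\hat C_w$ and $\hat\Omega_w-\hat\Psi$ for $\beta$, $\nu_w$ and $\Sigma_w$, with sample moments elsewhere. We can then test $m=0,1,\dots$ in turn at level $\alpha$ and stop at the first hypothesis that is not rejected. Under the conditions of theorem 4, and provided that some $\lambda_i>0$, this selects $d$ with probability tending to $1-\alpha$.

The fitted values in equation (4) are linear in each of $\Psi^*$, $B$ and $C$, so alternating minimization is available. Theorem 4 concerns a global minimizer, which such an algorithm is not guaranteed to find.

## 5. An illustration

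Let $p=2$, $\Psi=I$ and $\mathcal S_w=\operatorname{span}\{(1,0)^T\}$, with

$$\Sigma_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\Sigma_2=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad\Sigma_3=\begin{pmatrix}1&-1\\-1&3\end{pmatrix}.$$

The uncorrected spaces $\Omega_w^{-1}\mathcal A_w$ are spanned by $(1,0)^T$, $(2,1)^T$ and $(3,-1)^T$. In the population, GPSIR therefore finds no reduction.

With only the first two subpopulations, the matrix

$$D=\begin{pmatrix}t^2&-t\\-t&0\end{pmatrix}$$

gives $\mathcal S(D)=\operatorname{span}\{(1,t)^T\}$ for all small $t$. The third subpopulation excludes these candidates, because $(\Sigma_3+D)(1,t)^T=(1-t,2t-1)^T$ lies in $\mathcal A_3$ only when $t=0$. Direct calculation gives $\mathcal H=\mathcal S$, so by theorem 3 there are no others.

## 6. Discussion

Covariance heterogeneity makes GPSIR sensitive to measurement error, which inflates the apparent dimension. The same sensitivity allows the error to be corrected when the subpopulations share enough directions. Beyond linearity and coverage, nothing is assumed about the forms of the regressions.

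The argument depends on a common error covariance, as might be expected when one instrument is used throughout. It also depends on heterogeneity, so we should expect imprecise estimates when the $\Sigma_w$ are nearly equal. We have not studied finite sample performance. Outside the models of proposition 2, our negative results concern only the moments used by GPSIR, and higher moments may contain more information.

Two cases remain open. The first is the boundary $rq=s$ in theorem 2 when $d\ge2$. The second is an exact criterion for arbitrary $\mathcal S_w$ when $r\ge1$ but $p$ is too small for theorem 1, part (b).

## Appendix A

### A.1. Preliminaries

We use standard facts about semialgebraic sets (Bochnak *et al.* (1998), sections 2.2, 2.8 and 9.3). The image of such a set under a semialgebraic map is semialgebraic. If all non-empty fibres have dimension at most $k$, the dimension of the set is at most that of the image plus $k$. The same holds with 'at least' in both places. A semialgebraic set of less than full dimension is null.

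We represent subspaces by their projection matrices. The $k$-dimensional subspaces of $\mathbb R^m$ then form a semialgebraic set of dimension $k(m-k)$. In each count below, we first split the set into finitely many pieces on which all the named integers are constant. We write $\omega=Kp(p+1)/2$ for the dimension of the set of all $\Sigma$.

The passage from first-order to actual deformations in lemma 2 follows the pattern of rigidity theory (Asimow and Roth, 1978). In that theory a related redundancy condition characterizes global uniqueness of generic body–bar frameworks (Connelly *et al.*, 2013).

*Lemma 1.* Let $\mathcal U$ and $\mathcal V$ be subspaces of a finite dimensional space. Restriction of symmetric bilinear forms to $\mathcal U\times\mathcal V$ is a linear map of rank

$$\dim\mathcal U\,\dim\mathcal V-\binom{\dim(\mathcal U\cap\mathcal V)}2.$$

*Proof.* Choose a basis that contains bases of $\mathcal U\cap\mathcal V$, $\mathcal U$ and $\mathcal V$. The only relations among the restricted entries express the symmetry of the block belonging to $\mathcal U\cap\mathcal V$. ∎

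### A.2. Proofs of propositions 1 and 2

For proposition 1, write $\mathcal S(\Psi)=\sum_w(I-\Theta_w\Psi)\mathcal S_w$ with $\Theta_w=\Omega_w^{-1}$. Since $\Psi>0$, we have $\Psi\mathcal S_w\cap\mathcal S_w^\perp=0$. By lemma 1, the map $\Theta\mapsto(I-\Theta\Psi)\mathcal S_w$ from symmetric matrices to subspaces has a surjective derivative at 0. Suitable symmetric $\Theta_w$ therefore put the summands in general position. Thus some minor of order $\min(p,\sum_w\dim\mathcal S_w)$ of a spanning matrix is a non-zero polynomial in the $\Theta_w$, and it vanishes only on a null set.

For proposition 2, keep $g_w$ and $\mu_w$, and put

$$\Sigma_w'=\Sigma_w+D,\qquad\Psi'=\Psi-D,\qquad\beta_w'=(\Sigma_w')^{-1}\Sigma_w\beta_w,$$

$$\Lambda_w'=\Lambda_w+\beta_w^T\Sigma_w\beta_w-\beta_w'^T\Sigma_w'\beta_w'.$$

The new covariance matrices are positive definite for small $D$. The joint normal distribution of $U$ and the first argument of $g_w$ is unchanged, and hence so is that of $(U,Y,W)$. The new central subspace lies in $\operatorname{span}(\beta_w')$. By linearity it also contains $(\Sigma_w')^{-1}\mathcal A_w=\operatorname{span}(\beta_w')$. Coverage therefore holds and the PCS is $\mathcal S(D)$. ∎

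### A.3. Proof of theorem 1, part (a)

Fix $\mathcal F\subsetneq\mathcal S$. Let $\mathcal C$ be its orthogonal complement in $\mathcal S$, of dimension $c$, and put $\mathcal C_w=P_{\mathcal C}\mathcal S_w$. The $\mathcal C_w$ span $\mathcal C$, and their dimensions sum to $N(\mathcal F)$.

Use orthonormal coordinates adapted to $\mathcal F\oplus\mathcal C\oplus\mathcal S^\perp$. Let $R_w$ and $\Gamma_w$ be the $(\mathcal S^\perp,\mathcal C)$ and $(\mathcal S^\perp,\mathcal S^\perp)$ blocks of $\Sigma_w^{-1}$. For $q\times c$ matrices $T$ and $E$ and a symmetric $c\times c$ matrix $\Delta$, define

$$L(T,E,\Delta)=\big((T-\Gamma_wE-R_w\Delta)|_{\mathcal C_w}\big)_{w=1}^K.$$

The target space of $L$ has dimension $qN(\mathcal F)$. For $\mathcal M\subseteq\mathcal C$ put $N^*(\mathcal M)=\sum_w\dim(\mathcal C_w\cap\mathcal M)$.

*Lemma 2.*

(a) If $L$ is onto and its kernel contains a point with $T\ne0$, then $\mathcal S$ is locally unidentified.

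(b) The map $L$ is onto for almost all $\Sigma$ if $N^*(\mathcal M)\le2l$ for every $\mathcal M\subseteq\mathcal C$ of dimension $l\ge1$. When all the $\mathcal S_w$ are lines, it suffices that $q\{N^*(\mathcal M)-2l\}<\binom{l+1}2$ for every such $\mathcal M$.

*Proof.* For part (a), put

$$D=\begin{pmatrix}0&0&0\\0&\Delta&E^T\\0&E&0\end{pmatrix},\qquad \mathcal S'=\ker(Q+TP_{\mathcal C}).$$

The space $\mathcal S'$ has dimension $d$, and it equals $\mathcal S$ only if $T=0$. By equation (3), $\mathcal S(D)\subseteq\mathcal S'$ if and only if

$$Tx-(Q+TP_{\mathcal C})(\Sigma_w+D)^{-1}Dx=0\quad\text{for all }w\text{ and all }x\in\mathcal C_w.$$

This system holds at the origin, where its derivative is $L$. By the implicit function theorem its solutions near the origin form a manifold with tangent space $\ker L$. There are thus arbitrarily small solutions with $T\ne0$. Rank is lower semicontinuous, so these have $\dim\mathcal S(D)\ge d$, and hence $\mathcal S(D)=\mathcal S'\ne\mathcal S$.

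For part (b), $L$ fails to be onto exactly when there are $q\times c$ matrices $M_w$, not all zero and with rows in $\mathcal C_w$, such that

$$\sum_wM_w=0,\qquad\sum_w\Gamma_wM_w=0,\qquad\sum_w(R_w^TM_w+M_w^TR_w)=0. \tag{6}$$

Let $\mathcal M$, of dimension $l$, be the sum of their row spaces. The spaces $\mathcal C_w\cap\mathcal M$ span $\mathcal M$, so the first equation imposes $ql$ conditions on matrices with rows in these spaces. Thus $\mathcal M$ and the $M_w$ range over a set of dimension at most $l(c-l)+q\{N^*(\mathcal M)-l\}$.

Now fix the $M_w$. Let $l_w$ be the increase in dimension when the rows of $M_w$ are added to those of $M_1,\dots,M_{w-1}$. In a basis of $\mathcal M$ adapted to these increasing spaces, the second equation in (6) is block triangular in the $\Gamma_w$. Its $w$th diagonal block multiplies $\Gamma_w$ by a $q\times l_w$ matrix of rank $l_w$. By lemma 1 the equation imposes at least $ql-\sum_w\binom{l_w}2$ conditions on the $\Gamma_w$.

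As the $R_w$ vary, $\sum_wR_w^TM_w$ ranges over all $c\times c$ matrices with rows in $\mathcal M$. The third equation therefore imposes $lc-\binom l2$ conditions on the $R_w$. Subtracting the number of free parameters, the exceptional $\Sigma$ have codimension at least

$$q\{2l-N^*(\mathcal M)\}+\binom{l+1}2-\sum_w\binom{l_w}2.$$

The last sum is at most $\binom l2$, and it is zero for lines. The codimension is positive in both cases. ∎

Suppose now that $r\le0$. Choose $\mathcal F$ of largest dimension among the proper subspaces with $N(\mathcal F)\le2c(\mathcal F)$. For $\mathcal M\subseteq\mathcal C$ of dimension $l\ge1$, maximality and $N(\mathcal S)=0$ give

$$N^*(\mathcal M)=N(\mathcal F)-N(\mathcal F\oplus\mathcal M)\le2c-2(c-l)=2l.$$

Hence $L$ is onto for almost all $\Sigma$, and its kernel has dimension $q\{2c-N(\mathcal F)\}+\binom{c+1}2$.

A point of the kernel with $T=0$ satisfies

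$$Ex=-\Gamma_w^{-1}R_w\Delta x\quad\text{for all }w\text{ and all }x\in\mathcal C_w, \tag{7}$$

so it is determined by $\Delta$. If such points exhaust the kernel, then $N(\mathcal F)=2c$ and every $\Delta$ occurs, including $\Delta=I$. Since $2c>c$, we can fix vectors $x_w\in\mathcal C_w$, not all zero and not depending on $\Sigma$, with $\sum_wx_w=0$. Equation (7) then gives $\sum_w\Gamma_w^{-1}R_wx_w=0$, which holds only on a null set. Lemma 2, part (a), completes the proof. ∎

### A.4. Proof of theorem 1, part (b)

For subspaces $\mathcal F\subseteq\mathcal G\subseteq\mathcal S$ with $\mathcal F\ne\mathcal S$, write $c=c(\mathcal F)$, $k=\dim\mathcal G-\dim\mathcal F$ and

$$c_w=\dim\mathcal S_w-\dim(\mathcal S_w\cap\mathcal F),\qquad k_w=\dim(\mathcal S_w\cap\mathcal G)-\dim(\mathcal S_w\cap\mathcal F).$$

Let $v$ be an index that maximizes $k_w$. We shall use the inequality

$$c(d-c)+\binom{c+1}2=s-\binom{d-c+1}2\le s.$$

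*Step 1: condition (R1).* Let $\mathcal I$ be the set of $(\Sigma,D,\mathcal S')$ for which $D$ is admissible, $D\mathcal S\ne0$, $\dim\mathcal S'=d$ and $\mathcal S(D)\subseteq\mathcal S'$. Replace the coordinate $\Sigma_w$ by $\Theta_w=(\Sigma_w+D)^{-1}$. The inclusion becomes

$$b-\Theta_wDb\in\mathcal S'\quad\text{for all }w\text{ and all }b\in\mathcal S_w, \tag{8}$$

which is affine in $\Theta_w$. Define

$$\mathcal F=\{b\in\mathcal S\cap\mathcal S':Db=0\},\qquad\mathcal G=\{b\in\mathcal S:Db\perp\mathcal S'\},$$

and put $j=\dim(\mathcal G\cap\mathcal S')-\dim\mathcal F$.

Choosing $\mathcal F$, $\mathcal G$, $\mathcal G\cap\mathcal S'$ and $\mathcal S'$ in turn takes at most $c(d-c)$, $k(c-k)$, $j(k-j)$ and $(c-j)q$ parameters. The matrix $D$ is a symmetric form on $\mathbb R^p/\mathcal F$ that vanishes on $(\mathcal G/\mathcal F)\times(\mathcal S'/\mathcal F)$. By lemma 1 it takes at most $\binom{q+c+1}2-kc+\binom j2$ parameters. The total is at most

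$$\binom{q+1}2+s+2qc-k^2+j\Big(k-q-\frac{j+1}2\Big).$$

Condition (8) prescribes the form $\Theta_w$ on $\mathcal S'^\perp\times D\mathcal S_w$. It also shows that any $b\in\mathcal S_w$ with $Db=0$ lies in $\mathcal F$. Hence $D\mathcal S_w$ has dimension $c_w$, and $D\mathcal S_w\cap\mathcal S'^\perp=D(\mathcal S_w\cap\mathcal G)$ has dimension $k_w$. By lemma 1, $qc_w-\binom{k_w}2$ conditions are imposed on $\Theta_w$.

Adding to $D$ a small symmetric matrix that annihilates $\mathcal S'$ leaves $(\Sigma_w+D)\mathcal S'$ unchanged, and so preserves membership of $\mathcal I$. Every non-empty fibre of $\mathcal I$ over $\Sigma$ thus has dimension at least $\binom{q+1}2$. The set of $\Sigma$ for which (R1) allows $D\mathcal S\ne0$ therefore has dimension at most the largest value of

$$\omega+s-q\{N(\mathcal F)-2c\}-k^2+j\Big(k-q-\frac{j+1}2\Big)+\sum_w\binom{k_w}2. \tag{9}$$

*Step 2: condition (R2).* Now put $\Theta_w=\Sigma_w^{-1}$, and let $E\ne0$ be the restriction of $D$ to $\mathcal S$. The equations are $Q\Theta_wEb=Tb$ for $b\in\mathcal S_w$. Define

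$$\mathcal F=\ker E\cap\ker T,\qquad\mathcal G=\{b\in\mathcal S:Eb\perp\mathcal S\}.$$

The map $QE$ takes at most $qc$ parameters, and $P_{\mathcal S}E$ is a symmetric form on $\mathcal S/\mathcal G$. Together, $\mathcal F$, $\mathcal G$ and $E$ take at most

$$c(d-c)+k(c-k)+qc+\binom{c-k+1}2\le s+qc-\binom{k+1}2$$

parameters.

Choose $\Theta_v$ freely. Then $T$ is determined on $\mathcal F+\mathcal S_v$, which leaves $q(c-c_v)$ parameters. For $w\ne v$, the form $\Theta_w$ is prescribed on $\mathcal S^\perp\times E\mathcal S_w$. If $b\in\mathcal S_w$ and $Eb=0$, then $Tb=0$ and so $b\in\mathcal F$. As in step 1, $qc_w-\binom{k_w}2$ conditions are imposed. The exceptional $\Sigma$ therefore form a set of dimension at most the largest value of

$$\omega+s-q\{N(\mathcal F)-2c\}-\binom{k+1}2+\sum_{w\ne v}\binom{k_w}2. \tag{10}$$

Steps 1 and 2 have used no hypothesis on $r$, and none on $p$ beyond $p>d$.

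*Step 3: both bounds are below $\omega$.* Write $N(\mathcal F)=2c+1+t$, so that $t\ge r-1\ge0$. Since $N(\mathcal G)\ge2(c-k)$,

$$\sum_wk_w=N(\mathcal F)-N(\mathcal G)\le2k+1+t.$$

Also $k_v\le k\le d$. If $k_v\ge1$, then

$$\sum_{w\ne v}\binom{k_w}2\le\frac{(k_v-1)(2k+1+t-k_v)}2\le\frac{k^2}2+\frac{t(d-1)}2.$$

The outer inequality is trivial if $k_v=0$. Moreover $\binom{k_v}2\le k^2/2$, and the term in $j$ in expression (9) is non-positive because $q\ge d$. Expressions (9) and (10) are thus both at most

$$\omega+s-q-t\Big(q-\frac{d-1}2\Big)\le\omega+\frac{d^2+1-r(2q-d+1)}2<\omega.$$

This proves part (b). Finally, $p>d(d+3)/2$ implies both $p\ge2d$ and $2p-3d+1>d^2+1$, which gives the last assertion of the theorem. ∎

### A.5. Proof of theorem 2

For lines every $\binom{k_w}2$ is zero. Since $j\le k$, the term in $j$ in expression (9) is at most $k^2$. Expressions (9) and (10) are therefore at most $\omega+s-rq$, which proves part (a).

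In part (b), a proper subspace of codimension $c$ contains at most $d-c$ of the lines. Hence $N(\mathcal F)-2c\ge K-d-c\ge K-2d$, with equality at $\mathcal F=0$. If $r\le0$, theorem 1 applies, so suppose that $0<rq<s$.

Apply lemma 2 with $\mathcal F=0$. We have $N^*(\mathcal M)\le l$ for proper $\mathcal M$, and $N^*(\mathcal S)=2d+r$. Thus $L$ is onto for almost all $\Sigma$, with a kernel of dimension $s-rq$. It remains to show that the solution space of equation (7) has smaller dimension for almost all $G_w=\Gamma_w^{-1}R_w$. The minors of that system are polynomials in the $G_w$, so one example suffices.

Let $x_w$ span $\mathcal S_w$. Set $G_1=\dots=G_d=0$, which forces $E=0$. Start the other $d+r$ matrices at zero and fill their rows one at a time. While at most $rq$ rows are filled, a solution $\Delta\ne0$ exists and at least $d$ of these matrices have an empty row. The corresponding $x_w$ span $\mathcal S$, so $\Delta x_w\ne0$ for one of them. Entering $(\Delta x_w)^T$ in its empty row lowers the dimension of the solution space by 1. After $rq+1$ steps that dimension is $s-rq-1$, as required. ∎

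### A.6. Proof of theorem 3

Let

$$\mathcal L=\{z:Q\Sigma_1^{-1}z=\dots=Q\Sigma_K^{-1}z\}.$$

In the definition of $\mathcal H$ we may replace $\Omega_w$ by $\Sigma_w$, absorbing $\Psi x$ into $z$. Since $\Sigma_wx-z\in\Sigma_w\mathcal S$ is equivalent to $Qx=Q\Sigma_w^{-1}z$, we obtain

$$\mathcal H=\mathcal S\oplus Q\Sigma_1^{-1}\mathcal L. \tag{11}$$

If $\dim\mathcal S(D)\le d$, every summand in equation (3) equals $\mathcal S(D)$. Each $x\in\mathcal S(D)$ then satisfies $\Sigma_wx+Dx\in\mathcal A_w$ for all $w$. Thus $x\in\mathcal H$ and $Dx\in\mathcal L$.

Conversely, let $z\in\mathcal L$ and $x=Q\Sigma_1^{-1}z\ne0$. Choose a unit vector $u\in\mathcal S$ and a scalar $\lambda$ with $P_{\mathcal S}z=\lambda u$, and put

$$D=-t(zu^T+uz^T)+t(\lambda+tz^Tx)uu^T.$$

For $b\in\mathcal S$, multiplication gives

$$(\Sigma_w+D)\{b+t(u^Tb)x\}=\Sigma_wb+t(u^Tb)(\Sigma_wx-z)\in\mathcal A_w.$$

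For small $t\ne0$ it follows that $\mathcal S(D)=\{b+t(u^Tb)x:b\in\mathcal S\}$. This subspace has dimension $d$ and differs from $\mathcal S$, and $x\in\mathcal S+\mathcal S(D)$. Part (a) follows.

For part (b), $\mathcal L$ is the kernel of a stack of $K-1$ matrices of the form $(R,\Gamma)$, where $R$ is $q\times d$ and $\Gamma$ is symmetric. These are blocks of the differences $\Sigma_w^{-1}-\Sigma_1^{-1}$. Taking $\Gamma=I$ and varying $R$ gives an open set of row spaces, so the stack has maximal rank for almost all $\Sigma$. Hence $\dim\mathcal L=\{p-(K-1)q\}_+$.

The kernel of $Q\Sigma_1^{-1}$ on $\mathcal L$ is $\bigcap_w\ker(Q\Sigma_w^{-1})$, which by the same argument has dimension $(p-Kq)_+$. Equation (11) now gives the formula for $\dim\mathcal H$, which exceeds $d$ when $K<2+d/q$.

If $K\ge2+d/q$, then $\mathcal L=0$. Under (R1) we have shown that $\mathcal S(D)=\mathcal H=\mathcal S$ and $D\mathcal S\subseteq\mathcal L$. Under (R2), $D\mathcal S\subseteq\mathcal L$ by definition. In both cases $D\mathcal S=0$. ∎

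### A.7. Proof of theorem 4

The argument is of the minimum discrepancy type used by Shapiro (1986) and Ni and Cook (2006). We give it directly, because the fitted values here involve $\hat\Omega_w$.

*Consistency.* Work on the event that the sample moments converge. The minimizers are bounded, since $\hat\Omega_w-\Psi^*\ge\tau\hat\Omega_w$. Suppose that $m\le d$ and $\hat F_m\to0$ along a subsequence. A limit point of the minimizers satisfies $A_w=(\Sigma_w+D)BC_w$, with $D=\Psi-\Psi^*$ admissible. Hence $\mathcal S(D)\subseteq\operatorname{span}(B)$. Regular identification gives $D\mathcal S=0$, $m=d$ and $\operatorname{span}(B)=\mathcal S$. This proves part (a).

The true parameters are eventually feasible, so $\hat F_d\to0$. It follows that $P_{\hat{\mathcal S}}\to P_{\mathcal S}$, $\hat\Psi\beta\to\Psi\beta$ and $\hat B\hat C_w\to\beta\nu_w$.

*Local coordinates.* Let $\beta_0$ be an orthonormal basis of $\mathcal S^\perp$. After a change of basis, which is absorbed in $C$, write $B=\beta+\beta_0T$. The fitted values depend on $\Psi^*$ only through $\Psi^*B$.

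Consider $D\mapsto DB$ as a map from symmetric matrices with $QDQ=0$ to matrices $G$ with $B^TG$ symmetric. Both spaces have dimension $qd+s$, and the map is injective at $T=0$. For small $T$ it is therefore a bijection with a bounded inverse. We may thus take $\Psi^*=\Psi-D$ with $QDQ=0$ and use the parameter $\theta=(D,T,C)$. Then $\hat\theta\to\theta_0=(0,0,\nu)$, and $\hat\theta$ eventually minimizes $F_d$ over a fixed neighbourhood of $\theta_0$.

Write $F_d=\|\rho_n(\theta)\|^2$, where $\rho_n$ stacks the weighted residuals in equation (4). Uniformly on shrinking neighbourhoods of $\theta_0$,

$$\rho_n(\theta)=\rho_n(\theta_0)-\{\Phi+o_p(1)\}(\theta-\theta_0),$$

where $\Phi$ has column space $\mathcal T$.

The matrix $\Phi$ has full column rank. To see this, suppose that expression (5) vanishes with $\dot B=\beta_0\dot T$ and $Q\dot DQ=0$. Multiplying the matrix in braces by $Q\Sigma_w^{-1}$ shows that $\dot D$ satisfies (R2). Hence $\dot D=0$. Because the $\mathcal S_w$ span $\mathcal S$, we then get $\dot T=0$, and finally $\dot C=0$.

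*Limit distributions.* By the central limit theorem and the delta method, $n^{1/2}\rho_n(\theta_0)$ is asymptotically normal with mean 0. Since $\|\rho_n(\hat\theta)\|\le\|\rho_n(\theta_0)\|$, we have $\hat\theta-\theta_0=O_p(n^{-1/2})$. Comparison with the linear least squares solution gives

$$\hat\theta-\theta_0=(\Phi^T\Phi)^{-1}\Phi^T\rho_n(\theta_0)+o_p(n^{-1/2}),$$

$$n\hat F_d=\|Q_{\mathcal T}n^{1/2}\rho_n(\theta_0)\|^2+o_p(1).$$

The first expansion proves part (b).

For part (c), the difference $\hat A_w-\widehat{\operatorname{cov}}(U_w,J_w)$ is $A_w$ times a diagonal matrix of order $n^{-1/2}$, up to $O_p(n^{-1})$. Its leading contribution to $\rho_n(\theta_0)$ lies in $\mathcal T$ and is removed by $Q_{\mathcal T}$. The remaining part of the residual is

$$\widehat{\operatorname{cov}}(U_w,J_w)-(\hat\Omega_w-\Psi)\beta\nu_w=\widehat{\operatorname{cov}}(U_w,\varepsilon_w)-\operatorname{cov}(U_w,\varepsilon_w).$$

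After weighting and scaling by $n^{1/2}$, these terms converge jointly to $N(0,V)$. This gives the stated limit.

Let $\phi_w$ have elements $f_{wy}^{1/2}$. Then $\nu_w\phi_w=0$ and $\varepsilon_w^T\phi_w=0$. The range of $V$ therefore lies in the $p(h-K)$-dimensional space of arrays whose $w$th block annihilates $\phi_w$. Imposing $\dot C_w\phi_w=0$ shows that this space meets $\mathcal T$ in dimension at least $2qd+s+d(h-K)$. Subtraction gives the bound on the number of non-zero weights.

*Estimated weights.* The space defined by expression (5) is unchanged when a symmetric matrix that annihilates $\beta$ is added to every $\Sigma_w$, because the change is absorbed by $\dot D\beta$. The estimate of $\mathcal T$ in Section 4.3 is therefore the column space of the Jacobian of $\rho_n$ at $\hat\theta$, and it is consistent. The estimate of $V$ is consistent by the law of large numbers. For $m<d$ the estimated weights remain bounded because the minimizers do, so part (a) shows that those hypotheses are rejected with probability tending to 1. ∎
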